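# Sharp Computational Thresholds for Determinant-Ratio Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The determinant-ratio point process (DRPP) of Ishibashi, Kawashima and Hino gives a subset the weight $\det(\mathbf K[A])/\det(\mathbf S[A])$, where $\mathbf K$ encodes repulsion and $\mathbf S=\epsilon_S\mathbf I+\mathbf U\mathbf U^\top$ encodes attraction. Inference relies on Markov chains whose convergence rates have been unknown. We find two exact thresholds for the amount of attraction that efficient inference can tolerate. First, if $\epsilon_S\ge1-1/\sqrt2$, every DRPP can be sampled and normalized approximately in polynomial time, whatever its repulsion kernel and ranks. This holds for every log-concave numerator, and over that class the problem is NP-hard for every smaller $\epsilon_S$. With determinantal numerators it is NP-hard for $\epsilon_S<1/7$. Second, unless NP = RP, the attraction-only DRPP of fixed cardinality is tractable exactly up to condition number $17+12\sqrt2$. Below this value, the block Gibbs sampler for variable cardinality has a spectral gap independent of the number of items, also under weak repulsion. Above it, arbitrarily weak repulsion makes the normalizing constant NP-hard to approximate within an exponential factor.

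## 1 Introduction

Determinantal point processes (DPPs) are a standard model of diverse subsets, largely because they can be normalized and sampled in polynomial time (Kulesza and Taskar, 2012). They express only repulsion. To add attraction that can be specified from item features, Ishibashi et al. (2026) divide the determinant of a repulsion kernel by that of an attraction kernel. They represent the resulting determinant-ratio point process (DRPP) as a mixture of DPPs, and base sampling and learning on Markov chains for this mixture.

However, the closed-form normalizing constant is lost, and no convergence rate is known for these chains. It has therefore been open whether DRPPs keep the tractability that motivates determinantal models. The denominator has interactions of all orders, and in the intended low-rank regime an item can attract arbitrarily many others. The numerator can be arbitrarily close to a hard constraint.

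In this work, we locate the boundary of tractability in two settings. The first allows arbitrary repulsion and measures attraction by the parameter $\epsilon_S$ of the standard form. We prove that the block Gibbs sampler mixes in polynomial time for every $\epsilon_S>1-1/\sqrt2\approx0.293$. The result extends to all log-concave numerators, and for this class the constant is the exact computational threshold. It is the value at which two items can first attract each other with odds ratio two.

The second setting has weak or no repulsion and measures attraction by the condition number of $\mathbf S$. Here the exact threshold is $17+12\sqrt2\approx33.97$.

One gap remains. If the numerator is required to be a determinant, we show that the threshold in $\epsilon_S$ lies between $1/7$ and $1-1/\sqrt2$, but we do not determine it.

## 2 Related work

Nonsymmetric DPPs (Gartrell et al., 2019) express attraction while keeping exact normalization. Other modifications lose it, and hardness is known for products and large powers of determinants (Ohsaka and Matsuoka, 2021; Ohsaka, 2021). Those models contain no reciprocal determinant.

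Distributions with log-concave generating polynomials include fixed-size DPPs and uniform matroid bases. Their down-up walk mixes rapidly (Anari et al., 2019), and Robinson et al. (2019) proposed them as diversity models. Multiplying by $1/\det(\mathbf S[A])$ generally leaves this class. Chen and Liu (2026b) recently gave an approximation scheme for common bases of two matroids, with applications to determinantal sums. Our Lemma 3 implies that, above the threshold, $1/\det(\mathbf S[A])$ is log-concave as a function of the complement of $A$. Combined with that lemma, their approach may give another route to our counting algorithm. We analyze the ordinary samplers directly.

General mixing criteria require a small Hessian of the log weight (Anari et al., 2024) or a small matrix of worst-case pairwise influences (Leake and Oveis Gharan, 2025; Guo and Zhang, 2026; Chen and Liu, 2026a). For a single attractive cluster with $\mathbf K=\mathbf I$, both matrices have norm of order $N$ at every fixed $\epsilon_S<1$. We use the integrated Bochner method of Boudou et al. (2006), whose recent applications include Göbel et al. (2026), Wang (2026) and Chen and Liu (2026a). The reduction to two-item systems comes from this literature. Our contribution consists of two new two-item inequalities and the determinantal estimates that make them sharp.

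For Ising models, a sharp spectral threshold follows from Eldan et al. (2022) and Galanis et al. (2024). Our reductions follow the pattern of Sly (2010) and Galanis et al. (2024), in which bistable blocks encode a cut. The use of a cardinality constraint to make an attractive model hard is due to Carlson et al. (2022). We construct such blocks and their couplings from determinants.

## 3 DRPPs and Their Samplers

### 3.1 Definition and Standard Form

Let $\Omega=\{1,\dots,N\}$. The DRPP is the distribution $P(A)\propto\det(\mathbf K[A])/\det(\mathbf S[A])$ on subsets of $\Omega$, with normalizing constant $Z$. Its restriction to $|A|=k$ has normalizing constant $Z_k$. We use the standard form of Ishibashi et al. (2026),
$$\mathbf K=\mathbf Q\mathbf R_K\mathbf Q,\qquad \mathbf S=\epsilon_S\mathbf I+\mathbf U\mathbf U^\top,\qquad 0<\epsilon_S<1.$$
Here $\mathbf Q$ is positive diagonal, and $\mathbf R_K$ and $\mathbf S$ are positive definite with unit diagonal. No rank is restricted. The model is *attraction-only* if $\mathbf R_K=\mathbf I$.

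We write $A+i$ and $A-i$ for adding and removing an item, and $D(A)=\det(\mathbf S[A])$. The attraction between distinct items $i,j\notin E$, given $E$, is
$$\Gamma^E_{ij}=\frac{D(E+i)\,D(E+j)}{D(E)\,D(E+i+j)}\ge1 .$$

**Definition 1.** A weight $\nu\ge0$ on $k$-subsets is *log-concave* if its support is the set of bases of a matroid and, for every $E$ with $|E|=k-2$, the matrix $(\nu(E+i+j))_{i,j\notin E}$ with zero diagonal has at most one positive eigenvalue. The *$\nu$-DRPP* is $P(A)=\nu(A)/(Z_\nu D(A))$.

This is the Lorentzian, or strongly log-concave, property. It holds for $\nu(A)=\det(\mathbf K[A])$ and for all homogeneous strongly Rayleigh weights, and it is preserved by products on disjoint ground sets (Brändén and Huh, 2020).

Inputs are rational. A weight $\nu$ is given by one set in its support and an evaluation oracle whose values have polynomial bit length. An FPRAS is a randomized algorithm that attains relative error $\varepsilon$ with probability $3/4$, in time polynomial in the input length and $1/\varepsilon$.

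### 3.2 Sampling

Let $\mathbf u_i$ be the rows of $\mathbf U$ and $\mathbf M^A=\epsilon_S^{-1}\sum_{i\in A}\mathbf u_i\mathbf u_i^\top$, so that $D(A)=\epsilon_S^{|A|}\det(\mathbf I+\mathbf M^A)$. Each of the following chains draws a variable $Y$ given $A$, and then redraws $A$ given $Y$.

- In the *down-up walk*, $Y$ is $A$ with a uniformly chosen element removed.
- In *Glauber dynamics*, $Y=(i,A\setminus\{i\})$ for a uniformly chosen $i\in\Omega$.
- In the *block Gibbs sampler* of Ishibashi et al. (2026), $Y=\mathbf z=(\mathbf z_1,\mathbf z_2)$ consists of two independent $\mathcal N(\mathbf 0,(\mathbf I+\mathbf M^A)^{-1})$ vectors. For a determinantal numerator, $A$ given $\mathbf z$ is a DPP.

These chains are reversible and positive semidefinite, with spectral gap
$$\mathrm{gap}=\inf_f\frac{\mathbb E\,\mathrm{Var}(f\mid Y)}{\mathrm{Var}\,f}.$$
Started at $A_0$, they are within $\varepsilon$ of $P$ in total variation after $\mathrm{gap}^{-1}\log(1/(\varepsilon P(A_0)))$ steps. The first two chains control the third.

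**Lemma 1.** Suppose $\|\mathbf u_i\|^2\le1-\epsilon_S$ for all $i$.

(i) For a $\nu$-DRPP, the block Gibbs gap is at least $\epsilon_S$ times the down-up gap.

(ii) For a DRPP, suppose the Glauber gap is at least $\delta/N$ with $0<\delta\le1$, and $\sum_{j\notin A+i}(\Gamma^A_{ij}-1)\le C$ whenever $i\notin A$. Then the block Gibbs gap is at least $\delta/(C+1/\epsilon_S)$.

*Proof.* Let $\mathbb E_B$ denote expectation under the Gaussian law of $\mathbf z$ associated with a set $B$. Relative to it, the law associated with $B+i$ has density
$$q_i(\mathbf z)=\frac{\det(\mathbf I+\mathbf M^{B+i})}{\det(\mathbf I+\mathbf M^{B})}\exp\Big(-\frac1{2\epsilon_S}\sum_{\ell=1}^2(\mathbf u_i^\top\mathbf z_\ell)^2\Big)\le\frac1{\epsilon_S}.$$
Gaussian integration gives $\mathbb E_B[q_iq_j]=\Gamma^B_{ij}\ge1$ for $i\neq j$.

(i) Let $B$ be the set produced by the down step, $p_i=P(A=B+i\mid B)$ and $f_i=f(B+i)$. Then
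$$\mathbb E[\mathrm{Var}(f\mid\mathbf z,B)\mid B]=\frac12\sum_{i,j}p_ip_j(f_i-f_j)^2\,\mathbb E_B\frac{q_iq_j}{\sum_lp_lq_l}\ge\epsilon_S\mathrm{Var}(f\mid B).$$
The claim follows because $\mathbb E\,\mathrm{Var}(f\mid\mathbf z)\ge\mathbb E\,\mathrm{Var}(f\mid\mathbf z,B)$.

(ii) For a function $g(\mathbf z)$, put $h(A)=\mathbb E_Ag$. Then $h(A+i)-h(A)=\mathrm{Cov}_A(g,q_i)$. The covariance matrix of $(q_i)_{i\notin A}$ has nonnegative entries and row sums at most $C'=C+1/\epsilon_S-1$. Hence
$$\delta\,\mathrm{Var}\,h\le\mathbb E\sum_{i\notin A}\big(h(A+i)-h(A)\big)^2\le C'\,\mathbb E\,\mathrm{Var}(g\mid A).$$
The squared maximal correlation of $A$ and $\mathbf z$ is therefore at most $C'/(C'+\delta)$. The gap is one minus this squared correlation. ∎

## 4 Thresholds for Tractable Inference

**Arbitrary repulsion.** Put $\epsilon_*=1-1/\sqrt2$.

**Theorem 1.** The following hold.

(i) Let $\epsilon_S>\epsilon_*$ and $\delta=\frac45(1-\epsilon_*/\epsilon_S)$. For every log-concave $\nu$, the down-up walk of the $\nu$-DRPP has gap at least $\delta/k$, and the block Gibbs sampler has gap at least $\epsilon_S\delta/k$. For every DRPP of variable cardinality, the block Gibbs gap is at least $\epsilon_S\delta/N$.

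(ii) For $\epsilon_S\ge\epsilon_*$, these distributions can be approximately sampled in polynomial time, and $Z_\nu$, $Z_k$ and $Z$ have an FPRAS.

(iii) For every fixed $\epsilon_S<\epsilon_*$, there is $c>0$ such that approximating $Z_\nu$ within $e^{cN}$ is NP-hard, for an explicit family of log-concave weights.

(iv) For every fixed $\epsilon_S<1/7$, the same hardness holds for the normalizing constant $Z$ of a DRPP.

*Proof.* See Appendix A.1 for (i) and (ii), and Appendix B.2 for (iii) and (iv). ∎

Part (i) places no bound on the largest eigenvalue of $\mathbf S$, so it covers clusters of any size. The reason is that only the attraction among *selected* items enters the proof, and this saturates as a cluster fills. Conversely, $\epsilon_S<\epsilon_*$ permits $\Gamma^\emptyset_{ij}>2$, and weakly coupled pairs of this strength already give hardness.

**Weak repulsion.** Let $\kappa_S$ and $\kappa_K$ be the condition numbers of $\mathbf S$ and $\mathbf R_K$. The qualities $\mathbf Q$ remain arbitrary. Put
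$$\kappa_*=17+12\sqrt2,\qquad \Delta=1-\frac{(\sqrt{\kappa_S}-1)^2}{4\sqrt{\kappa_S}}-\frac{(\sqrt{\kappa_K}-1)^2}{4}.$$
When $\kappa_K=1$, we have $\Delta>0$ exactly when $\kappa_S<\kappa_*$.

**Theorem 2.** The following hold.

(i) If $\Delta>0$, Glauber dynamics for the DRPP has gap at least $\Delta/N$, and the block Gibbs sampler has gap at least $\Delta/(24+1/\epsilon_S)$.

(ii) Both $Z$ and $Z_k$ have an FPRAS when $\Delta$ is bounded below by a positive constant. They also have an FPRAS for attraction-only DRPPs with $\kappa_S\le\kappa_*$.

(iii) Fix $\kappa>\kappa_*$. Unless NP = RP, no randomized polynomial-time algorithm approximates $Z_k$ within $e^{\sqrt N}$ for attraction-only DRPPs with $\kappa_S\le\kappa$.

(iv) Fix $\kappa>\kappa_*$ and $\kappa'>1$. For some $c>0$, approximating $Z$ within $e^{cN}$ is NP-hard for DRPPs with $\kappa_S\le\kappa$ and $\kappa_K\le\kappa'$.

*Proof.* See Appendix A.2 for (i) and (ii), and Appendix B.3 for (iii) and (iv). ∎

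## 5 Conclusion

We determined two exact thresholds for DRPP inference: $\epsilon_S=1-1/\sqrt2$ over log-concave repulsion, and condition number $17+12\sqrt2$ as repulsion vanishes. In both settings the block Gibbs sampler mixes rapidly up to the point at which the problem becomes NP-hard.

The hardness results concern worst-case kernels of large rank. The experiments of Ishibashi et al. (2026) use $\epsilon_S=0.03$, so a guarantee for that setting must use further structure, such as small rank. The main open problem is the exact threshold in $[1/7,\,1-1/\sqrt2]$ for determinantal numerators. By Theorem 1(iii), lowering the upper end requires a property of determinants beyond log-concavity.

---

# Supplementary Materials

## A Proofs of the mixing bounds

We use the integrated Bochner criterion. Let $\mathcal L$ be the positive semidefinite Laplacian of an irreducible reversible chain. If $\|\mathcal Lf\|^2\ge\delta\langle f,\mathcal Lf\rangle$ for all $f$, then $\langle f,\mathcal Lf\rangle\ge\delta\,\mathrm{Var}f$ for all $f$. This follows by testing on eigenfunctions. Sums over $i\ne j$ run over ordered pairs.

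### A.1 Proof of Theorem 1(i) and (ii)

The first lemma removes the numerator from the problem.

**Lemma 2.** Let $\nu$ be log-concave. Suppose that, for every $k$-set $A$ and every $\mathbf a\in\mathbb R^A$,
$$\frac14\sum_{i\ne j\in A}\big(\Gamma^{A-i-j}_{ij}-1\big)(a_i+a_j)^2\le(1-\delta)\sum_{i\in A}a_i^2.\tag{1}$$
Then the down-up walk of the $\nu$-DRPP has gap at least $\delta/k$.

*Proof.* The walk is irreducible by matroid basis exchange. For a $(k-1)$-set $B$, let $\bar f(B)=\mathbb E[f(A)\mid A\supset B]$, and put $a_i(A)=f(A)-\bar f(A-i)$. Then $\mathcal Lf(A)=\sum_{i\in A}a_i(A)$ defines $k$ times the Laplacian of the walk, and
$$\langle f,\mathcal Lf\rangle=\mathbb E\sum_{i\in A}a_i^2,\qquad \|\mathcal Lf\|^2=\mathbb E\sum_{i\in A}a_i^2+\mathbb E\sum_{i\ne j\in A}a_ia_j .$$

We group the cross terms by $E=A-i-j$. Fix such an $E$, and write $\mu_{ij}=P(E+i+j)$ and $\Gamma_{ij}=\Gamma^E_{ij}$. Only indices that occur with positive probability are retained. The matrix
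$$m_{ij}=\frac{\mu_{ij}}{\Gamma_{ij}}=\frac{\nu(E+i+j)\,D(E)}{Z_\nu\,D(E+i)\,D(E+j)},\qquad m_{ii}=0,$$
is congruent to the matrix in Definition 1, so it has at most one positive eigenvalue.

Put $x_i=\bar f(E+i)$. Adding a constant to $f$ does not change the $a_i$, so we may assume $\sum_{i,j}m_{ij}x_i=0$. Since $\sum_{i,j}m_{ij}>0$, this implies
$$\sum_{i,j}m_{ij}x_ix_j\le0.\tag{2}$$

At $A=E+i+j$, put $H_{ij}=f(A)-x_i-x_j$, so that $H_{ij}=a_i-x_i=a_j-x_j$. The definition of $\bar f$ gives $\sum_i\mu_{ij}\,a_i(E+i+j)=0$ for each $j$. Expanding $H_{ij}^2=(a_i-x_i)(a_j-x_j)$ and using (2), we obtain
$$\sum_{i\ne j}\mu_{ij}a_ia_j=\sum_{i\ne j}\mu_{ij}\big(H_{ij}^2-x_ix_j\big)\ge\sum_{i\ne j}\mu_{ij}\big(H_{ij}^2-(1-\Gamma_{ij}^{-1})x_ix_j\big).$$
With $\bar a=(a_i+a_j)/2$, we have $x_ix_j\le(\bar a-H_{ij})^2$. Moreover, for $\Gamma\ge1$,
$$\min_H\big\{H^2-(1-\Gamma^{-1})(\bar a-H)^2\big\}=-(\Gamma-1)\bar a^2 .$$
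Summing over $E$ and applying (1) gives $\|\mathcal Lf\|^2\ge\delta\langle f,\mathcal Lf\rangle$. ∎

The second lemma verifies (1) up to the threshold.

**Lemma 3.** Suppose $\mathbf S\succeq\epsilon\mathbf I$ with $\epsilon_*<\epsilon<1$, and $S_{ii}\le1$ for all $i$. Then (1) holds with $\delta=\frac45(1-\lambda)$, where $\lambda=\epsilon_*/\epsilon$.

*Proof.* Fix $A$. Put $\xi_i=D(A)/D(A-i)\in[\epsilon,1]$ and $v_i=1-\xi_i$. For a fixed $i\in A$, abbreviate $\xi=\xi_i$ and define, for $j\in A-i$,
$$g_j=\Gamma^{A-i-j}_{ij}-1,\qquad y_j=\frac{D(A-i)}{D(A-i-j)}=(1+g_j)\xi_j\le1,\qquad b_j=\frac{g_j}{y_j}\ge g_j .$$
Exchanging the roles of $i$ and $j$ shows that $g_j\le\bar g:=1/\xi-1$. In particular, indices with $v_i=0$ do not contribute to the left side of (1).

For the remaining indices, $(a_i+a_j)^2\le(v_i+v_j)(a_i^2/v_i+a_j^2/v_j)$. It therefore suffices to prove, for each $i$, that
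$$T:=\sum_jg_j(v_i+v_j)=\sum_jb_jy_j\Big(2-\xi-\frac{y_j}{1+g_j}\Big)\le2(1-\delta)(1-\xi).\tag{3}$$

**A bound on $\sum_jb_j$.** Let $\mathbf W=\mathbf S[A]^{-1}$. Then $W_{ii}=1/\xi$. Jacobi's identity gives $W_{ii}W_{jj}-W_{ij}^2=1/(\xi y_j)$, so $b_j=\xi W_{ij}^2$.

Let $s\ge\epsilon$ be distributed according to the spectral measure of $\mathbf S[A]$ at the $i$th basis vector. Then $\mathbb Es\le1$, $\mathbb Es^{-1}=1/\xi$ and $\mathbb Es^{-2}=\xi^{-2}+\xi^{-1}\sum_jb_j$. By Cauchy–Schwarz,
$$\Big(1-\frac\epsilon\xi\Big)^2=\Big(\mathbb E\frac{s-\epsilon}s\Big)^2\le\mathbb E(s-\epsilon)\;\mathbb E\frac{s-\epsilon}{s^2}\le(1-\epsilon)\Big(\frac1\xi-\epsilon\,\mathbb Es^{-2}\Big).$$
We rearrange and use that $(\xi-\epsilon)/(1-\epsilon)$ is nonincreasing in $\epsilon$. This gives
$$\sum_jb_j\le\frac{(\xi-\epsilon)(1-\xi)}{\epsilon(1-\epsilon)\xi}\le\lambda R,\qquad R:=\frac{4(\xi-\epsilon_*)(1-\xi)}{r\,\xi},\tag{4}$$
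where $r=4\epsilon_*(1-\epsilon_*)=2-4\epsilon_*=0.828\ldots$. Direct calculation shows
$$R-1=\frac{4(\xi-\frac12)(2\epsilon_*-\xi)}{r\xi},\qquad R\le\frac{4(1-\sqrt{\epsilon_*})^2}r<1.02,\qquad r(R-\bar g)=2(1-\xi)(1-\bar g).\tag{5}$$

The function $y(2-\xi-cy)$ is nondecreasing on $[0,1]$ when $\xi+2c\le2$. Consequently,
$$\text{if } 0<c\le\frac1{1+g_j}\text{ and }\xi+2c\le2,\text{ the $j$th term of $T$ is at most }b_j(2-\xi-c).\tag{6}$$

We distinguish four cases. In the first three we prove $T\le2\lambda(1-\xi)$, which implies (3).

**Case 1: $\xi\ge2/3$.** Since $1/(1+g_j)\ge\xi$, the $j$th term is at most $b_j(2-\xi)^2/(4\xi)$. Using $(\xi-\epsilon_*)/\xi^2\le1/(4\epsilon_*)$, we get
$$T\le\frac{4}{9r\epsilon_*}\,\lambda(1-\xi)\le1.84\,\lambda(1-\xi).$$

**Case 2: $\xi<2/3$ and $R\le1$.** Apply (6) with $c=\xi$, and then (4).

In the remaining cases $R>1$, so (5) gives $1/2<\xi<2\epsilon_*<0.59$.

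**Case 3: $R>1$ and all $g_j\le0.6$.** By (6) with $c=5/8$,
$$T\le1.02\,\lambda\,(11/8-\xi)\le2\lambda(1-\xi).$$

**Case 4: $R>1$ and $g_l>0.6$ for some $l$.** Every other $g_j$ is below $0.42$ by (4) and (5). By (6) with $c=0.7$, its term is at most $0.8\,b_j\le rb_j$. Hence
$$T\le g_l(2-\xi-\xi y_l)+r(\lambda R-g_l/y_l).$$
The right side increases with $y_l\in(0,1]$ because $r>\xi$. At $y_l=1$ it increases with $g_l$ because $2(1-\xi)>r$. Setting $y_l=1$ and $g_l=\bar g$, and using (5), gives
$$T\le2(1-\xi)\bar g+r(R-\bar g)-r(1-\lambda)R=2(1-\xi)-r(1-\lambda)R .$$
Since $r>4/5$ and $R>1>2(1-\xi)$, this proves (3). ∎

**Proof of (i).** Lemmas 1(i), 2 and 3 give the statements about $\nu$-DRPPs.

For variable cardinality, write the weight as $\det(\mathbf L[A])/\det(\mathbf I+\mathbf M^A)$ with $\mathbf L=\mathbf K/\epsilon_S$. Add $N$ dummy items with $\mathbf u_i=\mathbf 0$. For a set $A'$ of dummy items with $|A|+|A'|=N$, let
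$$\nu(A\cup A')=\det(\mathbf L[A])\Big/\binom N{|A'|}.$$
This symmetric homogenization of a DPP is strongly Rayleigh (Borcea et al., 2009), and hence log-concave. The three lemmas apply to $\nu$ and $\mathbf S\oplus\epsilon_S\mathbf I$ with $k=N$. The joint law of $(A,\mathbf z)$ is the original one, so restricting to functions of $A$ proves the claim.

**Proof of (ii).** Let $\mathbf S\succeq\epsilon_*\mathbf I$. Part (i) applies to $(N\mathbf S+\mathbf I)/(N+1)$ with $\delta=\Omega(1/N)$, and
$$1\le\det\big((\mathbf S+\mathbf I/N)[A]\big)/D(A)\le e^{1/\epsilon_*}.$$
Multiplying the weights by factors in $[1,C]$ changes the gap of the down-up walk, or of Glauber dynamics, by a factor of at most $C$. This follows by writing each variance as a minimum of mean squares. The original down-up walk thus has gap $\Omega(1/(kN))$.

Conditioning on $i\in A$ replaces $\nu$ by the log-concave weight $\nu(\cdot+i)$, and $\mathbf S$ by a Schur complement. The latter still has eigenvalues at least $\epsilon_*$ and diagonal at most one. Some item has inclusion probability at least $1/N$. Estimating such probabilities successively from samples gives an FPRAS for $Z_\nu$ (Jerrum et al., 1986). Finally, $Z=\sum_kZ_k$, and a DRPP can be sampled by first drawing $k$. ∎

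### A.2 Proof of Theorem 2(i) and (ii)

The argument does not use unit diagonals. Scalar factors can be absorbed into $\mathbf Q$, so we assume that $\mathbf S$ has spectrum in $[1/b,b]$, where $b=\sqrt{\kappa_S}$.

Fix $i\ne j$ and the membership of all other items. Let $\sigma,\tau\in\{\pm1\}$ indicate whether $i$ and $j$, respectively, belong to $A$. There are unique numbers $\theta,\theta'$ and $J\ge0$ such that
$$D(A)\propto\exp(\theta\sigma+\theta'\tau-J\sigma\tau).\tag{7}$$
Put $\omega=\frac12\sinh2J$. When $i$ is fixed and $j$ varies, we attach a subscript $j$ to these quantities. The number
$$\phi_i=\theta-J\tau=\tfrac12\log\frac{D(A\cup\{i\})}{D(A\setminus\{i\})}$$
does not depend on $j$.

**Lemma 4.** For every $A$ and $i$,
$$\sum_{j\ne i}\omega_je^{-2\theta'_j\tau_j}+\sinh^2\phi_i\le\frac{(b-1)^2}{4b}.\tag{8}$$
Moreover, $\sum_{j\ne i}\omega_j\le(b-1)^2/4$. If $i\notin A$, then $\sum_{j\notin A+i}(\Gamma^A_{ij}-1)\le(b-1)^2$.

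*Proof.* Every pair $(\mathbf x,\mathbf y)$ with $\mathbf y=\mathbf S\mathbf x$ satisfies
$$\|\mathbf x\|^2+\|\mathbf y\|^2\le(b+1/b)\langle\mathbf x,\mathbf y\rangle .$$
Exchanging $x_l$ and $y_l$ for all $l\in A$ preserves this inequality. It turns the graph of $\mathbf S$ into that of its principal pivot transform $\mathbf T$. This matrix satisfies $|T_{ij}|=|T_{ji}|$ and $\det(\mathbf T[X])=D(A\triangle X)/D(A)$ (Tsatsomeros, 2000). Applying the inequality to the $i$th column of $\mathbf T$ gives
$$\sum_{j\ne i}\frac{T_{ji}^2}{T_{ii}}+T_{ii}+\frac1{T_{ii}}\le b+\frac1b .$$
By (7),
$$T_{ii}=e^{-2\sigma\phi_i},\qquad T_{jj}=e^{-2\tau(\theta'-J\sigma)},\qquad\det(\mathbf T[\{i,j\}])=e^{-2\theta\sigma-2\theta'\tau}.$$
Since $T_{ji}^2=|T_{ii}T_{jj}-\det(\mathbf T[\{i,j\}])|$, we get $T_{ji}^2/T_{ii}=4\omega e^{-2\theta'\tau}$. This proves (8).

Both numbers $e^{2(\theta'\pm J)}$ are Schur complements in principal submatrices of $\mathbf S$, so they lie in $[1/b,b]$. Hence $e^{2|\theta'|}\le b$, which gives the second claim. For $\tau=-1$, we also have $e^{4J}-1=4\omega e^{2J}\le4b\,\omega e^{2\theta'}$, which gives the third. ∎

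The terms in (8) depend on whether $j$ is selected. The next lemma shows that a weighted geometric mean over the two possibilities is enough. This averaging is what produces the sharp constant.

**Lemma 5.** Let $\mu(\sigma,\tau)\propto\exp(-X\sigma-Y\tau+J'\sigma\tau)$ on $\{\pm1\}^2$. Put $\nabla_1f=f-\mathbb E_\mu[f\mid\tau]$ and $\nabla_2f=f-\mathbb E_\mu[f\mid\sigma]$. Then
$$\mathbb E_\mu\big[2\nabla_1f\,\nabla_2f+w(\tau)(\nabla_1f)^2+w'(\sigma)(\nabla_2f)^2\big]\ge0\tag{9}$$
for all $f$, in each of the following cases.

(a) $w=w'=\tanh|J'|$.

(b) $0<J'\le J$, and for some real $\theta,\theta'$,
$$w(\tau)=\omega e^{-2\theta'\tau}\cosh^2(\theta-J\tau),\qquad w'(\sigma)=\omega e^{-2\theta\sigma}\cosh^2(\theta'-J\sigma),$$
where $\omega=\frac12\sinh2J$ and all four values are at most one.

*Proof.* Let $\pi\propto1/\mu$ be the reciprocal probability distribution. All expectations below are under $\pi$.

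Since $\nabla_1f$ and $\nabla_2f$ have zero conditional means under $\mu$, we can write
$$\nabla_1f=\pi(\sigma,\tau)\,\sigma\tau\,I(\tau),\qquad\nabla_2f=\pi(\sigma,\tau)\,\sigma\tau\,I'(\sigma).$$
Then $\mathbb EI=\sum_{\sigma,\tau}\sigma\tau f=\mathbb EI'$. The left side of (9) is therefore a positive multiple of
$$2\,\mathrm{Cov}(I,I')+\big[(\mathbb EI)^2+\mathbb E\,wI^2\big]+\big[(\mathbb EI')^2+\mathbb E\,w'I'^2\big].\tag{10}$$

Put $\Phi=\exp\mathbb E\log w(-\tau)$ and $\Phi'=\exp\mathbb E\log w'(-\sigma)$, with $\Phi=\Phi'=0$ if the weights vanish. By Cauchy–Schwarz, and then concavity of $u\mapsto1/(1+e^u)$ on $u\le0$,
$$\mathrm{Var}\,I\le\mathbb E\Big[\frac1{1+w(-\tau)}\Big]\,\mathbb E\big[(1+w)I^2\big]\le\frac{\mathbb E[(1+w)I^2]}{1+\Phi}.$$
Thus the brackets in (10) are at least $\Phi\,\mathrm{Var}\,I$ and $\Phi'\,\mathrm{Var}\,I'$. It remains to show that $\Phi\Phi'\ge\rho^2$, where $\rho$ is the correlation of $\sigma$ and $\tau$ under $\pi$.

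Let $\ell=\log\cosh$ and $\omega'=\frac12\sinh2|J'|$. The product of the two regression slopes is $\rho^2$, which gives
$$|\rho|=\omega'\exp\Big(-\tfrac12\sum_\pm\ell(X\pm J')-\tfrac12\sum_\pm\ell(Y\pm J')\Big).\tag{11}$$
In particular $|\rho|\le\omega'/\cosh^2J'=\tanh|J'|$, and (a) follows.

In case (b),
$$\tfrac12\log(\Phi\Phi')=\log\omega+\mathbb E[\theta\sigma+\ell(\theta+J\tau)]+\mathbb E[\theta'\tau+\ell(\theta'+J\sigma)].$$
Replacing $J$ by $J'$ does not increase this expression, because $\ell$ is 1-Lipschitz and $\log(\omega/\omega')\ge2(J-J')$. By (11) and symmetry, it suffices to prove
$$\mathbb E[\theta\sigma+\ell(\theta+J'\tau)]+\tfrac12\sum_\pm\ell(X\pm J')\ge0.\tag{12}$$

Condition on $\tau$ and put $u=X-J'\tau$, so that $\mathbb E[\sigma\mid\tau]=\tanh u$. The tangent of the even convex function $\ell$ at $u$ gives
$$\ell(\theta+J'\tau)\ge\ell(u)-(\theta+J'\tau+u)\tanh u,\qquad\tfrac12\sum_\pm\ell(X\pm J')\ge\ell(u)+J'\tau\tanh u .$$
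The conditional version of the left side of (12) is thus at least $2\ell(u)-u\tanh u$. This function is even and vanishes at zero. Its derivative $\tanh u-u/\cosh^2u$ is nonnegative for $u\ge0$, so it is nonnegative. ∎

**Proof of (i).** Put $\gamma=(b-1)^2/(4b)<1$ and $w_{ij}=\omega_je^{-2\theta'_j\tau_j}\cosh^2\phi_i$. With $t=\sinh^2\phi_i$, inequality (8) gives
$$\sum_{j\ne i}w_{ij}\le(1+t)(\gamma-t)\le\gamma .$$
In particular $w_{ij}\le1$. Let $J^K_{ij}\ge0$ be the coefficient in (7) for the matrix $\mathbf R_K$. Lemma 4, applied to a scalar multiple of $\mathbf R_K$, gives
$$\sum_{j\ne i}\tanh J^K_{ij}\le\sum_{j\ne i}\tfrac12\sinh2J^K_{ij}\le\frac{(\sqrt{\kappa_K}-1)^2}4 .$$

Given the other items, the pair $i,j$ has the law of Lemma 5 with $J'=J-J^K_{ij}$. We use case (b) if $J'>0$ and case (a) otherwise. Either way, (9) holds with the weights $w_{ij}+\tanh J^K_{ij}$ and $w_{ji}+\tanh J^K_{ij}$.

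Let $\nabla_if=f-\mathbb E[f\mid A\setminus\{i\}]$. Then $\mathcal L=\sum_i\nabla_i$ is $N$ times the Glauber Laplacian. Summing (9) over pairs gives
$$\|\mathcal Lf\|^2\ge\sum_i\mathbb E\Big[\Big(1-\sum_{j\ne i}\big(w_{ij}+\tanh J^K_{ij}\big)\Big)(\nabla_if)^2\Big]\ge\Delta\,\langle f,\mathcal Lf\rangle .$$
This proves the Glauber bound. The block Gibbs bound follows from Lemma 1(ii) and Lemma 4, since $(\sqrt{\kappa_*}-1)^2<24$.

**Proof of (ii).** Conditioning on the membership of an item takes principal submatrices or Schur complements. Neither increases the condition number. In the attraction-only case with $\kappa_S\le\kappa_*$, replacing $\mathbf S$ by $\mathbf S+\lambda_{\min}(\mathbf S)\mathbf I/N$ gives $\Delta=\Omega(1/N)$ and changes each weight by a factor of at most $e$. In both cases of (ii), all conditional Glauber gaps are therefore $\Omega(N^{-2})$. Self-reducibility gives an FPRAS for $Z$.

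For $Z_k$ with $1\le k\le N$, let $P_t(A)\propto t^{|A|}P(A)$, which only changes $\mathbf Q$. The probability $P_t(|A|\ge k)$ is $N$-Lipschitz in $\log t$. It passes from below $1/4$ to above $3/4$ on an interval of $\log t$ of polynomial length. Sampling on a polynomial grid therefore finds $t$ for which this probability lies in $[1/4,3/4]$.

The Poincaré inequality for the indicator of $\{|A|\ge k\}$ gives $P_t(|A|=k)\ge\frac3{16}\,\mathrm{gap}=\Omega(N^{-2})$. This probability can thus be estimated to small relative error. Multiplying it by $t^{-k}$ and by the normalizing constant of the tilted weights gives $Z_k$. ∎

## B Proofs of the hardness results

### B.1 Blocks and Couplings

We use concentration on $SO(m)$ (Meckes, 2019, Theorem 5.17). If $f$ is $L$-Lipschitz in the Frobenius norm and $\mathbf O$ is Haar distributed, then, for a universal $c_0>0$ and $m\ge3$,
$$\Pr(|f(\mathbf O)-\mathbb Ef|>t)\le2e^{-c_0mt^2/L^2}.\tag{13}$$

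Let $h$ denote binary entropy and $\Lambda^*(t)=\sup_\theta(\theta t-\Lambda(\theta))$. We also use the following consequence of Stirling's formula. Suppose $e^{m\Lambda(\log z)}$ is a degree-$m$ power of a fixed polynomial with positive coefficients. Then its coefficient of $z^{tm}$ is $\exp(-m\Lambda^*(t)+O(\log m))$, uniformly in $t$.

**Lemma 6.** Fix rational $\alpha,\beta\in(0,1)$, and put
$$\kappa_0=\frac{(1+\alpha)(1+\beta)}{(1-\alpha)(1-\beta)},\qquad p=\frac\beta{\alpha+\beta},\qquad d=1+\frac{2\beta}{(1-\alpha)(1-\beta)},$$
$$\Lambda(\theta)=p\log(1+\kappa_0e^\theta)+(1-p)\log(1+e^\theta),\qquad F=h+\Lambda^* .$$
Let $\mathbf S_0=\mathbf I+(\kappa_0-1)\boldsymbol\Pi$, where $\boldsymbol\Pi$ is a Haar random projection of rank $pm$ in $\mathbb R^m$. With probability $1-o(1)$, all diagonal entries of $\mathbf S_0$ are $d+O(m^{-1/3})$, and simultaneously for all $A$,
$$-\log\det(\mathbf S_0[A])=mF(|A|/m)+O(\sqrt m).$$
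Moreover, $F''(1/2)=4\alpha\beta/(1-\alpha\beta)$.

*Proof.* Each diagonal entry has mean $1+p(\kappa_0-1)=d$ and is an $O(1)$-Lipschitz function of the rotation. The first claim follows from (13).

The function $\log\det(\mathbf S_0[A])$ is $O(\sqrt m)$-Lipschitz, because $\mathbf S_0\succeq\mathbf I$. By (13) it is sub-Gaussian with constant variance proxy. Its mean is thus $\log\mathbb E\det(\mathbf S_0[A])+O(1)$, and a union bound makes all $2^m$ deviations $O(\sqrt m)$.

The sum of the principal minors of order $k$ is the coefficient of $z^k$ in $\det(\mathbf I+z\mathbf S_0)=e^{m\Lambda(\log z)}$. By symmetry, $\mathbb E\det(\mathbf S_0[A])$ is this coefficient divided by $\binom mk$, where $k=|A|$. This proves the second claim.

At $e^\theta=(1-\beta)/(1+\beta)$, we have $\Lambda'=1/2$ and $\Lambda''=(1-\alpha\beta)/4$. Hence $F''(1/2)=-4+4/(1-\alpha\beta)$. ∎

Let $G$ be a cubic graph on $n$ vertices, with its edges oriented arbitrarily. Give each vertex a block of $m$ items. For $\mathbf O\in SO(m)$, let $\mathbf H$ have block $\mathbf O$ at $(u,v)$ and $\mathbf O^\top$ at $(v,u)$ for each edge $uv$, and zero blocks elsewhere. Then $\|\mathbf H\|\le3$. For a positive definite $m\times m$ matrix $\mathbf S_0$ and $0<\eta\le1/6$, define
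$$\mathbf S_G=(\mathbf I_n\otimes\mathbf S_0^{1/2})(\mathbf I+\eta\mathbf H)(\mathbf I_n\otimes\mathbf S_0^{1/2}).$$
Its diagonal blocks equal $\mathbf S_0$, and it lies between $(1\pm3\eta)\,\mathbf I_n\otimes\mathbf S_0$ in the semidefinite order.

**Lemma 7.** Fix $\mathbf S_0$. With probability $1-o(1)$ over a Haar matrix $\mathbf O$, the following holds for all $G$, $\eta$ and $A$. If $A_v$ is the part of $A$ in block $v$ and $t_v=|A_v|/m$, then
$$\log\det(\mathbf S_G[A])=\sum_v\log\det(\mathbf S_0[A_v])-\eta^2m\sum_{uv\in G}t_ut_v+O\big(n(\eta^3m+\sqrt m)\big).$$

*Proof.* Let $\boldsymbol\Pi_v$ project onto the span of the columns of $\mathbf S_0^{1/2}$ indexed by $A_v$. Put $\boldsymbol\Pi=\bigoplus_v\boldsymbol\Pi_v$ and $\mathbf X=\boldsymbol\Pi\mathbf H\boldsymbol\Pi$. Orthonormalizing these columns gives
$$\det(\mathbf S_G[A])=\det(\mathbf I+\eta\mathbf X)\prod_v\det(\mathbf S_0[A_v]).$$
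Since $\operatorname{tr}\mathbf X=0$ and $\|\mathbf X\|\le3$,
$$\log\det(\mathbf I+\eta\mathbf X)=-\eta^2\sum_{uv\in G}\operatorname{tr}(\boldsymbol\Pi_u\mathbf O\boldsymbol\Pi_v\mathbf O^\top)+O(\eta^3nm).$$
Each trace has mean $mt_ut_v$ and is $2\sqrt m$-Lipschitz in $\mathbf O$. Apply (13) and a union bound over the $4^m$ pairs of subsets. ∎

**Standard form and rounding.** In the constructions below, we rescale the attraction kernel to unit diagonal and round the kernels to accuracy $m^{-2}$. The rescaling contributes a known factor per selected item, which is either constant on the support or absorbed into $\mathbf Q$. Apart from this factor, log weights change by $O(nm^{2/3})$, and extreme eigenvalues change by a factor $1+O(m^{-1/3})$.

Replacing a sum over block cardinalities by a maximum over real densities costs $O(n\log m)$ in the logarithm. Indeed, there are at most $(m+1)^n$ terms, and the rate functions have modulus of continuity $O(u\log(1/u))$. The error terms below include these effects.

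**Lemma 8.** Let $\psi$ be continuous and even on a compact interval, with a nonzero maximizer, and fix $a>0$. Suppose that, for all small fixed $\eta$ and arbitrarily large fixed $m$, every cubic graph $G$ can be mapped in polynomial time to an instance on $O(nm)$ items with
$$\frac{\log Z}m=C_n+\max_{\mathbf x}\Big\{\sum_v\psi(x_v)-a\eta^2\sum_{uv\in G}x_ux_v\Big\}+O\big(n(\eta^3+m^{-1/3})\big),\tag{14}$$
where $C_n$ is known. Then $\eta$, $m$ and $c>0$ can be fixed, with $\eta$ and $1/m$ as small as desired, so that approximating $Z$ within $e^{cN}$ is NP-hard.

*Proof.* Let $\psi_*=\max\psi$, let $x_*>0$ be the largest maximizer, and fix $\zeta>0$. For small $\eta$, a maximizing vector satisfies $|x_v|\le x_*+\zeta$. Otherwise, replacing $x_v$ by $x_*$ would gain a fixed amount in $\psi$ and lose only $O(\eta^2)$.

Let $\mathrm{MC}$ be the maximum cut size. By multilinearity, the maximum of $-\sum_{uv}x_ux_v$ on this cube is $(x_*+\zeta)^2(2\,\mathrm{MC}-3n/2)$. Vectors with entries $\pm x_*$ give a corresponding lower bound. The maximum in (14) therefore equals
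$$n\psi_*+a\eta^2\big[x_*^2(2\,\mathrm{MC}-3n/2)+O(\zeta n)\big].$$
Choose $\zeta$, $\eta$, $1/m$ and $c$ small, in this order. An $e^{cN}$-approximation then determines $\mathrm{MC}$ within an arbitrarily small constant times $n$. This is NP-hard on cubic graphs (Alimonti and Kann, 2000). ∎

In applications of Lemma 8, $m$ is constant. The matrices from Lemmas 6 and 7 are then fixed once, and the reduction is deterministic.

### B.2 Proof of Theorem 1(iii) and (iv)

Both constructions use two blocks $v,v'$ for each vertex of $G$. The attraction kernel is $\mathbf S_{G'}$, where the cubic graph $G'$ has edges $uv'$ and $u'v$ for each edge $uv$ of $G$. The numerator forces the densities to be $t_v=t_0+x_v$ and $t_{v'}=t_0-x_v$ for a constant $t_0$. Each edge of $G$ then contributes
$$t_ut_{v'}+t_{u'}t_v=2t_0^2-2x_ux_v$$
to the sum in Lemma 7. This gives (14) with $a=2$, where $\psi$ is the rate function of one uncoupled pair of blocks. In each case $\psi$ is even, so it suffices to show $\psi''(0)>0$.

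**Proof of (iii).** Choose a rational $\rho$ with $1/\sqrt2<\rho<1-\epsilon_S$, and put $\Gamma=1/(1-\rho^2)>2$. Let $\mathbf S_0$ be the direct sum of $m/2$ copies of $\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$. For small $\eta$, the least eigenvalue of $\mathbf S_{G'}$ exceeds $\epsilon_S$.

Let $l_v=m-|A_v|$ count the unselected items in block $v$. For a small rational $q_0>0$, with $q_0m$ an integer, define
$$\nu(A)=\prod_{v\in G}\mathbb 1\{l_v+l_{v'}=2q_0m\}\;l_v!\;l_{v'}! .$$

We check that each factor is log-concave. Its support is a uniform matroid. Suppose a set $E$ as in Definition 1 leaves $l$ and $l'$ items unselected in the two blocks. After division by $l!\,l'!$, the off-diagonal entries of the associated matrix are $1/(l(l-1))$ and $1/(l'(l'-1))$ within the blocks, and $1/(ll')$ between them. By Cauchy–Schwarz, its quadratic form at $\mathbf y$ is at most $(\bar y+\bar y')^2$. Here $\bar y$ and $\bar y'$ are the two block averages, with an empty average equal to zero. The matrix thus has at most one positive eigenvalue.

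The total weight $1/\det(\mathbf S_0[A_v])$ of subsets with $l$ unselected items is the coefficient of $z^l$ in $(\Gamma+2z+z^2)^{m/2}$. After multiplication by $l!$, it equals $m^l\exp(m\varphi(l/m)+O(\log m))$, where
$$\varphi(q)=q\log q-q-\Lambda^*(q),\qquad\Lambda(\theta)=\tfrac12\log(\Gamma+2e^\theta+e^{2\theta}).$$
The factors $m^l$ multiply to a known constant. Hence $\psi(x)=\varphi(q_0-x)+\varphi(q_0+x)$ on $[-q_0,q_0]$.

At $q=\Lambda'(\theta)$ and $z=e^\theta$,
$$\varphi''(q)=\frac1{\Lambda'}-\frac1{\Lambda''},\qquad\Lambda''-\Lambda'=\frac{z^2(\Gamma-2-2z-z^2)}{(\Gamma+2z+z^2)^2}.$$
Since $\Gamma>2$, we have $\varphi''(q_0)>0$ for all sufficiently small $q_0$. Lemma 8 applies.

**Proof of (iv).** Take $\mathbf S_0$ from Lemma 6 with $\beta=1/2$ and $\alpha$ slightly above $2/3$. Then $d=1+2/(1-\alpha)$ is slightly above $7$, and we can arrange $1/d>\epsilon_S$. For small $\eta$ and large $m$, the normalized kernel has least eigenvalue above $\epsilon_S$.

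Pair each item of block $v$ with the corresponding item of block $v'$. Let $\mathbf K$ be the direct sum, over these pairs, of
$$\begin{pmatrix}m+1/m&m\\m&m+1/m\end{pmatrix}.$$
A pair has numerator weight $m+1/m$ if exactly one of its items is selected, and at most $3$ otherwise. Adding or removing one item changes $D(A)$ by a bounded factor. Restricting $Z$ to sets with exactly one item from every pair therefore changes it by a factor $(1+O(1/m))^{nm}=e^{O(n)}$.

For these sets $t_0=1/2$, and
$$\psi(x)=h(\tfrac12+x)+F(\tfrac12+x)+F(\tfrac12-x),\qquad\psi''(0)=-4+\frac{8\alpha\beta}{1-\alpha\beta}.$$
This is positive because $\alpha\beta>1/3$. Lemma 8 applies. ∎

### B.3 Proof of Theorem 2(iii) and (iv)

Use Lemma 6 with $\alpha=\beta$ chosen so that $\kappa_*<\kappa_0<\kappa$. Put $b=\sqrt{\kappa_0}$ and $s=(b+1/b)/2$, so that $s>3$. Divide $\mathbf S_0$ by $b$. The total weight $1/\det(\mathbf S_0[A])$ of subsets of density $t=\frac12+x$ is then $\exp(m\psi(x)+O(\sqrt m))$, where
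$$\psi(x)=2h(t)+\Lambda_0^*(t),\qquad\Lambda_0(\theta)=\tfrac12\log(1+2se^\theta+e^{2\theta}).$$
The function $\psi$ is even. Write $t=\Lambda_0'(\theta)$ and $y=e^{\theta/2}$. Then
$$\psi'(x)=\theta-2\log\frac t{1-t}=2\log\frac{1+sy^2}{y(s+y^2)},$$
and
$$1+sy^2-y(s+y^2)=(1-y)\big(y^2-(s-1)y+1\big).$$
Since $s>3$, this polynomial has three simple positive roots. Thus $\psi$ has exactly two maximizers $\pm x_*\ne0$, and both are nondegenerate. For some $c_1>0$,
$$\psi(x)\le\psi_*-c_1(|x|-x_*)^2 .\tag{15}$$
The constants $x_*$ and $\psi_*$ are computable from these formulas.

**Proof of (iii).** Let $G$ be cubic, and let $\mathrm{MB}$ be its minimum bisection size. Computing $\mathrm{MB}$ is NP-hard (Bui et al., 1987; Berman and Karpinski, 2002). Take
$$\mathbf K=\mathbf I,\qquad\mathbf S=\mathbf S_G,\qquad\eta=n^{-2},\qquad m=2n^{18},\qquad k=nm/2 .$$
The random matrices can be generated to the required accuracy in polynomial time. They satisfy Lemmas 6 and 7 with probability $1-o(1)$.

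The cardinality constraint reads $\sum_vx_v=0$. Since $G$ is regular, $\sum_{uv}t_ut_v=\sum_{uv}x_ux_v+3n/8$. Hence, for a known $C_n$,
$$\frac{\log Z_k}m=C_n+\max_{\sum_vx_v=0}\Big\{\sum_v\psi(x_v)+\eta^2\sum_{uv\in G}x_ux_v\Big\}+O(n^{-5}).$$

Balanced vectors with entries $\pm x_*$ are feasible. By (15), a maximizer therefore satisfies $\sum_v(|x_v|-x_*)^2=O(\eta^2n)$, and so
$$\sum_v\big||x_v|-x_*\big|=O(\eta n)=O(1/n).$$
For large $n$, its signs must be balanced. It follows that
$$\frac{\log Z_k}m=C_n+n\psi_*+n^{-4}x_*^2\Big(\frac{3n}2-2\,\mathrm{MB}\Big)+O(n^{-5}).$$
Since $\sqrt N/m=o(n^{-5})$, an $e^{\sqrt N}$-approximation of $Z_k$ determines $\mathrm{MB}$. A randomized polynomial-time algorithm would give NP $\subseteq$ BPP, and hence NP = RP.

**Proof of (iv).** Take $\mathbf S=\mathbf I_n\otimes\mathbf S_0$ and $\mathbf K=e^{3\eta^2/2}(\mathbf I+\eta\mathbf H)$. For small $\eta$ and large $m$, the standard form has $\kappa_S\le\kappa$ and $\kappa_K\le\kappa'$. Lemma 7, applied with the identity as its block, gives
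$$\frac{\log\det(\mathbf K[A])}m=\eta^2\Big(\frac32\sum_vt_v-\sum_{uv\in G}t_ut_v\Big)+O\big(n(\eta^3+m^{-1/2})\big).$$
With $t_v=\frac12+x_v$, the expression in the first parentheses equals $3n/8-\sum_{uv}x_ux_v$. Thus (14) holds with $a=1$, and Lemma 8 completes the proof. ∎
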